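\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\avg}{avg}

\title[Hard Thresholding versus Relaxation]{A Worst-Case Exponential Separation Between Hard Thresholding and Sum-of-Squares Relaxations for Tensor Recovery}
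\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 15A69; Secondary: 90C22, 94A12, 68Q17.}
\keywords{Tensor recovery, tubal rank, hard thresholding, restricted isometry, sum of squares.}

\begin{document}

\begin{abstract}
Tensors of low tubal rank can be recovered from linear measurements by convex relaxation or by iterative singular tube hard thresholding (ISTHT). For sparse vectors and low-rank matrices, a small restricted isometry constant makes both relaxation and thresholding succeed. In this paper, we prove that for $n_1\times n_2\times n_3$ tensors the two approaches are exponentially far apart in $n_3$ in the worst case. Fix $0<\delta<1/2$, and let $n_1,n_2$ exceed the tubal rank $r$ by a factor depending on $\delta$. Take any objective that is the sum of a polynomial and a convex regularizer, chosen independently of the measurements. We construct a map with $\delta_{3r}\le\delta$ and an order-optimal number of measurements for which the sum-of-squares relaxation is not exact at any degree up to $c(\delta)n_3$. ISTHT converges linearly on the same instance. Moreover, for any penalty independent of the measurements, convex or not, no polynomial-time test that is sound for every map can certify unique optimality of the true tensor for all maps with $\delta_{3r}\le\delta$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
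\end{abstract}

\maketitle

\section{Introduction}
Videos, hyperspectral images and other multi-way data must often be reconstructed from far fewer measurements than they have entries. This becomes possible when the underlying tensor has low rank. Among the many notions of tensor rank, the tubal rank \cite{KM} is particularly convenient, because a best low-rank approximation can be computed with the fast Fourier transform and matrix singular value decompositions.

Recovery methods fall into two main families. A relaxation enlarges the set of low-rank solutions to a convex set and minimizes a regularizer over it. A hard thresholding method alternates gradient steps with projections onto the low-rank set. For sparse vectors and low-rank matrices, the restricted isometry property serves both families. An isometry constant below an absolute threshold guarantees the success of $\ell_1$ or nuclear norm minimization \cite{CZ}, and also that of hard thresholding \cite{BD,JMD}.

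For the tubal rank, the known guarantees differ. Tensor nuclear norm minimization succeeds with an order-optimal number of Gaussian measurements \cite{LFLY}. Under the tubal-rank restricted isometry property (tRIP) alone, however, the guarantee of Zhang et al.\ \cite{ZWHWW} requires $\delta_{tr}<\sqrt{(t-1)/(n_3^2+t-1)}$, where $n_3$ is the number of frontal slices. Grotheer, Li, Ma, Needell and Qin \cite{GLMNQ} proposed iterative singular tube hard thresholding (ISTHT) as an alternative to soft thresholding. Their analysis gives linear convergence when $\delta_{3r}<1/2$, for every $n_3$. A similar contrast appears for vectors that are sparse in levels. There the conditions for $\ell_1$-type methods depend on the number of levels \cite{BH,TG}, necessarily so for $\ell_1$ itself \cite{BH}, while those for thresholding do not \cite{ABK}. The choice of a best convex regularizer is studied in \cite{TGV}.

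These results leave open whether the weakness lies in one relaxation or in relaxation as a method. The natural remedy is the sum-of-squares (SoS) hierarchy \cite{Las,Par}. It yields strong guarantees for tensor completion \cite{BM}, and it is optimal among polynomial-size semidefinite relaxations of constraint satisfaction problems \cite{LRS}. We show that it does not close the gap. Fix an isometry constant $\delta>0$, however small, and suppose that $n_1/r$ and $n_2/r$ exceed a constant depending on $\delta$. Using maps with $\delta_{3r}\le\delta$ and $O(\delta^{-2}r(n_1+n_2)n_3)$ measurements, we prove three results.
\begin{enumerate}
\item For every objective that is a polynomial plus a convex regularizer, fixed before the map, the SoS relaxation can fail to be exact up to degree $\Omega(n_3)$. Its size at that degree is exponential in $n_3$. It fails even if it is given the unordered list of singular values of the unknown tensor (Theorem~\ref{thm:sos}).
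\item With the tensor nuclear norm as objective, every tensor of tubal rank $r$ whose $rn_3$ Fourier singular values are comparable has a map for which all SoS minimizers, at degree $\Omega(n_3)$, have relative error at least $0.99$ (Theorem~\ref{thm:tnn}).
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no penalty fixed before the map has a sound polynomial-time test of unique optimality that accepts all tRIP instances. This covers every relaxation of such a penalty whose exactness can be checked efficiently (Theorem~\ref{thm:np}).
\end{enumerate}
These are worst-case statements for large $n_3$. They do not concern Gaussian maps, color images with $n_3=3$, or objectives designed from the map.

The main new device is a \emph{staircase}. Groups of Fourier slices of the true tensor have heights $0,1,\ldots,h$. A competitor raises the lowest group to height $h$ and lowers every other group by one. The heights are merely permuted, so no fixed objective prefers the true tensor on average. Yet almost all the energy of the difference lies in one group, where we hide a hard constraint system without destroying the tRIP.

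To build these systems, we adapt the parity lower bounds of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch} with the linear code constraints of Tulsiani \cite{Tul}. We also use a discretization in the spirit of Bilu and Linial \cite{BL}, and the product argument of Dinur and Steurer \cite{DS}. Encoding consistency constraints as a subspace follows \cite{GRSW}, and our averaging step resembles pseudo-calibration \cite{BHKKMP}.

The closest precedent known to us is the Lasserre lower bound of Ghazi and Lee \cite{GL} for decoding LDPC codes, a task for which efficient iterative decoders exist. Our results differ from the hardness of certifying restricted isometry \cite{BDMS,NW,Weed}. That hardness already holds for sparse vectors, where $\ell_1$ minimization nevertheless succeeds and certifies its own optimum. To our knowledge, no separation of the present kind was known for a restricted isometry model.

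The paper proceeds as follows. Section~\ref{sec:pre} reviews tensor algebra and defines the methods under comparison. Section~\ref{sec:con} constructs the hard instances, and Section~\ref{sec:ana} proves the lower bounds. Section~\ref{sec:end} closes with open questions.

\section{Preliminaries}\label{sec:pre}
In this section, we fix notation, recall the guarantee for ISTHT, and define relaxations and verifiers. We write $[n]=\{1,\ldots,n\}$, and $C$ denotes absolute constants. The symbol $\norm{\cdot}$ is the Euclidean norm of a vector, matrix or tensor.

\subsection{Tensor Algebra}
For $\cX\in\R^{n_1\times n_2\times n_3}$, let $\widehat X_0,\ldots,\widehat X_{n_3-1}$ be the frontal slices of its unnormalized discrete Fourier transform along the third dimension. We call them the Fourier slices. The slices $\widehat X_\omega$ and $\widehat X_{n_3-\omega}$ are complex conjugates, and $\norm{\cX}^2=n_3^{-1}\sum_\omega\|\widehat X_\omega\|^2$.

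\begin{definition}\cite{KM,LFLY}
The \textbf{tubal rank}, tensor nuclear norm and tensor spectral norm are
\[
\rank_t(\cX)=\max_\omega\rank\widehat X_\omega,\quad
\norm{\cX}_*=\frac1{n_3}\sum_\omega\|\widehat X_\omega\|_*,\quad
\norm{\cX}_{\rm op}=\max_\omega\|\widehat X_\omega\|_{\rm op}.
\]
The set of tensors of tubal rank at most $r$ is $\T_r$. The operator $\cH_r$ keeps the $r$ leading singular components of each Fourier slice, and returns a nearest point of $\T_r$.
\end{definition}

\noindent\textbf{Remark.} We have $|\langle\cX,\cZ\rangle|\le\norm{\cX}_*\norm{\cZ}_{\rm op}$. Take the real and imaginary parts of the entries of $\sqrt{2/n_3}\,\widehat X_\omega$ for $0<\omega<n_3/2$, and the entries of $\sqrt{1/n_3}\,\widehat X_\omega$ for the self-conjugate slices. These form an orthonormal coordinate system, which we call the Fourier coordinates.

Our instances have diagonal Fourier slices. For a matrix $Z\in\R^{L\times q}$ with rows $Z_v$ and entries $Z_v(\beta)$, define the dual pair of norms
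\[
\norm{Z}_{2,1}^2=\sum_v\norm{Z_v}_1^2,\qquad \norm{Z}_{2,\infty}^2=\sum_v\norm{Z_v}_\infty^2 .
\]
Suppose that $2L<n_3$ and $qr\le\min\{n_1,n_2\}$. Let $\cD(Z)$ be the real tensor whose Fourier slices $v$ and $n_3-v$, for $v\in[L]$, equal
\[
\sqrt{n_3/(2r)}\;\diag(Z_v)\otimes I_r
\]
padded with zeros, and whose other Fourier slices vanish.

\begin{lemma}\label{lem:embed}
The map $\cD$ is a linear isometry. If each row of $Z$ has at most one nonzero entry, then $\cD(Z)\in\T_r$. For every integer $t\ge1$,
\begin{equation}\label{eqn:embed}
|\langle\cX,\cD(Z)\rangle|\le\sqrt t\,\norm{\cX}\norm{Z}_{2,\infty}\qquad\text{for all }\cX\in\T_{tr},\ Z\in\R^{L\times q}.
\end{equation}
\end{lemma}
\begin{proof}
The first two claims follow from the definition. The left side of \eqref{eqn:embed} is at most $\sqrt{2/(rn_3)}\sum_{v\in[L]}\|\widehat X_v\|_*\norm{Z_v}_\infty$. Now use $\|\widehat X_v\|_*\le\sqrt{tr}\,\|\widehat X_v\|$ and the Cauchy--Schwarz inequality.
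\end{proof}

\subsection{Functions on a Tensor Space}

\begin{definition}\cite{ZWHWW}
For a linear map $\bm\theta:\R^{n_1\times n_2\times n_3}\to\R^m$, the tRIP constant $\delta_s$ is the least number such that
\[
(1-\delta_s)\norm{\cX}^2\le\norm{\bm\theta(\cX)}^2\le(1+\delta_s)\norm{\cX}^2\qquad\text{for all }\cX\in\T_s .
\]
\end{definition}

With unit step size, ISTHT is the iteration $\cX^{j+1}=\cH_r\big(\cX^j-\bm\theta^*(\bm\theta(\cX^j)-\vy)\big)$, started at $\cX^0=0$.

\begin{lemma}\cite[Theorem 4.3]{GLMNQ}\label{lem:iht}
If $\cX^*\in\T_r$, $\vy=\bm\theta(\cX^*)+\ve$ and $\delta_{3r}<1/2$, then
\[
\norm{\cX^j-\cX^*}\le(2\delta_{3r})^j\norm{\cX^*}+\frac{2\sqrt{1+\delta_{2r}}}{1-2\delta_{3r}}\norm{\ve}.
\]
\end{lemma}

\begin{definition}
A \textbf{pseudo-expectation} of degree $d\ge2$ is a linear functional $\tE$ on real polynomials of degree at most $d$, such that $\tE 1=1$ and $\tE p^2\ge0$ whenever $\deg p\le d/2$. It is \textbf{supported} on a set if it annihilates every polynomial of degree at most $d$ that vanishes on that set. Its mean $\tE\cX$ is defined entrywise.
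\end{definition}

\noindent\textbf{Remark.} If $\tE$ is supported on $\Omega$ and $\Phi$ is affine, then the image $p\mapsto\tE[p\circ\Phi]$ is a pseudo-expectation of the same degree supported on $\Phi(\Omega)$. A pseudo-expectation can be supported on each of two sets without being supported on their intersection.

\begin{definition}\label{def:sos}
An \textbf{admissible objective} of degree $d$ has the form
\[
J(\tE)=\tE p_0+R(\tE p_1,\ldots,\tE p_a).
\]
Here $R:\R^a\to\R$ is convex, all $p_i$ have degree at most $d$, and each $p_i$ with $i\ge1$ depends on a single Fourier slice. The degree-$d$ \textbf{SoS relaxation} for the data $\vy=\bm\theta(\cX^*)$ is
\begin{equation}\label{eqn:sos}
\min_{\tE}J(\tE)\quad\text{subject to}\quad\tE\text{ is supported on }\T_r\text{ and on }\{\cX:\bm\theta(\cX)=\vy\}.
\end{equation}
Evaluation at $\cX^*\in\T_r$ is feasible, and we denote its objective value by $J(\cX^*)$. The relaxation is \textbf{exact} if this value is optimal and every minimizer has mean $\cX^*$.
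\end{definition}

\noindent\textbf{Remark.} Taking the Fourier coordinates as $p_1,\ldots,p_a$ gives every convex regularizer $R(\tE\cX)$. The polynomial $p_0$ need not be convex. Problem \eqref{eqn:sos} imposes all equations of degree at most $d$ that hold on $\T_r$, so it is at least as strong as the usual formulation by minors. Its moment matrix has $\binom{n_1n_2n_3+\lfloor d/2\rfloor}{\lfloor d/2\rfloor}$ rows, which is at least $2^{\lfloor d/2\rfloor}$ for $d\le n_3$.

\begin{definition}\label{def:ver}
Fix $n_1,n_2,r$. A \textbf{penalty} $\varphi$ is an arbitrary real function on $\T_r$, specified for every $n_3$. A \textbf{verifier} for $\varphi$ is an algorithm that receives a map $\bm\theta$ and a tensor $\cX^*\in\T_r$, both rational in Fourier coordinates, and accepts only if
\[
\varphi(\cX)>\varphi(\cX^*)\quad\text{for all }\cX\in\T_r\setminus\{\cX^*\}\text{ with }\bm\theta(\cX)=\bm\theta(\cX^*).
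\]
\end{definition}

\noindent\textbf{Remark.} Consider any relaxation in which each $\cX\in\T_r$ consistent with the data is feasible with value $\varphi(\cX)$. Its constraints may depend on $\bm\theta$ in any way. A test that accepts only when this relaxation is exact is a verifier for $\varphi$. For $r$-sparse vectors and the $\ell_1$ norm, linear programming gives a polynomial-time verifier that accepts whenever $\delta_{2r}<1/\sqrt2$ \cite{CZ}.

\section{Proposed Constructions}\label{sec:con}
In this section, we first turn suitable subspaces of matrices into recovery instances, and then construct such subspaces. Fix $\delta\in(0,1)$ and an integer $t\ge1$, and put
\[
\rho=\sqrt{\delta/(32t)}.
\]
Throughout, $m$ is the least perfect square that is at least $C_0\delta^{-2}tr(n_1+n_2)n_3$, where $C_0$ is a large absolute constant. For fixed $\delta$ and $t$, this is the order of the dimension $r(n_1+n_2-r)n_3$ of $\T_r$.

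\subsection{Staircase Instances}
Let $V$ be a subspace of tensors with orthogonal projection $\cP_V$. Define
\[
\bm\theta_V(\cX)=m^{-1/2}A(\cX-\cP_V\cX),
\]
where $A$ has $m$ rows of independent random signs and acts on the Fourier coordinates. Then $\bm\theta_V$ always vanishes on $V$.

\begin{lemma}\label{lem:map}
Suppose that $|\langle\cX,\cZ\rangle|\le\sqrt{\delta/2}\,\norm{\cX}\norm{\cZ}$ for all $\cX\in\T_{tr}$ and $\cZ\in V$. Then $\bm\theta_V$ has $\delta_{tr}\le\delta$ with probability at least $1-2e^{-n_3}$.
\end{lemma}
\begin{proof}
Let $\Omega=\{\cX-\cP_V\cX:\cX\in\T_{tr},\norm{\cX}=1\}$. The squared norms of its elements lie in $[1-\delta/2,1]$. Let $\cG$ be a standard Gaussian tensor and $w=E\sup_{\cZ\in\Omega}\langle\cG,\cZ\rangle$. For subsets of the unit ball, the matrix deviation inequality \cite{LMPV} states that
\[
\sup_{\cZ\in\Omega}\big|\norm{A\cZ}-\sqrt m\norm{\cZ}\big|\le C(w+u)
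\]
with probability at least $1-2e^{-u^2}$. Since $\cP_V\cG$ is centered and independent of $\cG-\cP_V\cG$, Jensen's inequality gives
\[
w\le E\sup_{\cX\in\T_{tr},\,\norm{\cX}=1}\langle\cG,\cX\rangle
\le\Big(\frac{tr}{n_3}\sum_\omega E\|\widehat G_\omega\|_{\rm op}^2\Big)^{1/2}
\le C\sqrt{tr(n_1+n_2)n_3}.
\]
The last step holds because the real and imaginary parts of $\widehat G_\omega$ each have i.i.d.\ centered Gaussian entries of variance at most $n_3$. Take $u=\sqrt{n_3}$. For large $C_0$, every unit tensor $\cX\in\T_{tr}$ then satisfies
\[
\sqrt{1-\delta/2}-\delta/4\le\norm{\bm\theta_V(\cX)}\le1+\delta/4 .
\]
Squaring proves the claim.
\end{proof}

\begin{definition}
A \textbf{labeling} is a matrix in $\R^{M\times q}$ whose rows are standard basis vectors. A subspace $K\subseteq\R^{M\times q}$ is \textbf{$\rho$-flat} if $\norm{Z}_{2,\infty}\le\rho\norm{Z}$ for all $Z\in K$. It is \textbf{balanced} if the rows of each $Z\in K$ have a common sum $\tau(Z)$. In that case we write $K_1=\{Z\in K:\tau(Z)=1\}$.
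\end{definition}

For $Z$ in a balanced subspace, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:tau}
M\tau(Z)^2\le q\norm{Z}^2 .
\end{equation}
Set $h=\lceil q/\rho^2\rceil$ and $L=(h+1)M$. We write a matrix in $\R^{L\times q}$ as a list of $h+1$ groups of $M$ rows. Fix a labeling $Y$ and define
\[
\begin{aligned}
S^*&=(0;\ Y;\ 2Y;\ \ldots;\ hY),\\
S(Z)&=(hZ;\ 0;\ Y;\ \ldots;\ (h-1)Y),\\
K^+&=\{(hZ;\ -\tau(Z)Y;\ \ldots;\ -\tau(Z)Y):Z\in K\}.
\end{aligned}
\]
Let $\G$ be the finite group generated by the cyclic shifts of the entries within any one row, and by the cyclic shift of the $h+1$ groups. Algorithm~\ref{alg:stair} produces an instance for each $g\in\G$.

\begin{algorithm}
\caption{Staircase Instance}\label{alg:stair}
\begin{algorithmic}
\State\textbf{Input:} balanced $K\subseteq\R^{M\times q}$, $g\in\G$, sizes $n_1,n_2\ge qr$ and $n_3>2L$.
\State\textbf{Output:} a tensor $\cX_g^*$ and a map $\bm\theta_g$.
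\State $\cX_g^*=\cD(gS^*)$
\State $V=\cD(gK^+)$
\State Draw $\bm\theta_g=\bm\theta_V$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:stair}
The tensor $\cX_g^*$ has tubal rank $r$, and the affine map $\Phi_g(Z)=\cD(gS(Z))$ satisfies the following.
\begin{enumerate}
\item[(a)] If $Z\in K_1$, then $\bm\theta_g(\Phi_g(Z))=\bm\theta_g(\cX_g^*)$.
\item[(b)] For each labeling $Z$ there is $g_Z\in\G$ with $\Phi_g(Z)=\cX^*_{gg_Z}$ for all $g$. Every element of $\G$ has order dividing $q(h+1)$.
\item[(c)] If $K$ is $\rho$-flat, then $\bm\theta_g$ has $\delta_{tr}\le\delta$ with probability at least $1-2e^{-n_3}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The nonzero Fourier slices of $\cX_g^*$ have rank $r$. Part (a) holds because $S(Z)-S^*\in K^+$.

For (b), shifting the groups turns the heights $0,1,\ldots,h$ into $h,0,\ldots,h-1$. Shifts within rows then turn $hY$ into $hZ$. Also, the $(h+1)$-st power of any element of $\G$ only shifts entries within rows, so its order divides $q$.

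For (c), let $Z^+\in K^+$ correspond to $Z\in K$. By \eqref{eqn:tau},
\[
\norm{Z^+}_{2,\infty}^2=h^2\norm{Z}_{2,\infty}^2+hM\tau(Z)^2\le(\rho^2+q/h)h^2\norm{Z}^2\le2\rho^2\norm{Z^+}^2 .
\]
The group preserves both norms, and $2t\rho^2\le\delta/2$. Hence \eqref{eqn:embed} and Lemma~\ref{lem:map} apply.
\end{proof}

\subsection{Flat Subspaces}
A $\rho$-flat subspace contains no labeling, because $\rho<1$. The next lemma shows that SoS may need linear degree to detect this.

\begin{lemma}\label{lem:random}
Let $q=2^\ell\ge4$, let $M$ be a multiple of $q-1$, and let $2\le d\le(16q)^{-10}M$. There are a balanced $(21\ell/\sqrt q)$-flat subspace $K\subseteq\R^{M\times q}$ and a pseudo-expectation of degree $d$ that is supported on $K_1$ and on the set of labelings.
\end{lemma}
\begin{proof}
Put $k=q-1$, $N=M/k$ and $\gamma=(16k)^{-9}$, so that $4d\le\gamma N$. Index the columns by $\mathbb F_2^\ell$. For each nonzero $\alpha\in\mathbb F_2^\ell$, choose a uniformly random $k$-to-one map $\pi_\alpha:[M]\to[N]$ and random signs $\sigma_{v,\alpha}$, $v\in[M]$, all independently.

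Introduce a variable $\xi_0$ and a vector $\xi$ of $M$ variables $\xi_{\alpha,i}$, with $\alpha\ne0$ and $i\in[N]$. Row $v$ uses the $k$ variables indexed by $U_v=\{(\alpha,\pi_\alpha(v)):\alpha\ne0\}$, and each of these variables is used by $k$ rows. Let $K$ consist of all matrices of the form
\begin{equation}\label{eqn:walsh}
Z_v(\beta)=\frac1q\sum_{\alpha\in\mathbb F_2^\ell}(-1)^{\alpha\cdot\beta}w_{v,\alpha},
\qquad w_{v,0}=\xi_0,\quad w_{v,\alpha}=\sigma_{v,\alpha}\xi_{\alpha,\pi_\alpha(v)}\ \ (\alpha\ne0).
\end{equation}
Then $K$ is balanced with $\tau(Z)=\xi_0$, and Parseval's identity gives
\begin{equation}\label{eqn:parseval}
\norm{Z}^2=q^{-1}\big(M\xi_0^2+k\norm{\xi}^2\big).
\end{equation}

\emph{Step 1: expansion.} We claim that, with positive probability,
\begin{equation}\label{eqn:expand}
\Big|\bigcup_{v\in B}U_v\Big|\ge\Big(k-\frac54\Big)|B|\qquad\text{whenever }|B|\le\gamma N .
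\end{equation}
Fix $B$ of size $b$ with $1\le b\le\gamma N$, and reveal the $kb$ values $\pi_\alpha(v)$, $v\in B$, one at a time. Each repeats an earlier value of the same map with conditional probability at most $bk/(M-b)\le2b/N$. Failure for $B$ requires at least $u=\lceil5b/4\rceil$ repeats. Its probability is therefore at most
\[
\binom{kb}{u}(2b/N)^u\le(2ekb/N)^{5b/4}.
\]
There are at most $(ekN/b)^b$ sets of size $b$. The total failure probability is thus at most $\sum_{b\ge1}\big(\tfrac12(2ek)^{9/4}\gamma^{1/4}\big)^b\le\sum_{b\ge1}20^{-b}<1$. Fix maps satisfying \eqref{eqn:expand}.

\emph{Step 2: flatness on sign vectors.} Define the seminorms
\[
F_v(\xi)=\max_\beta\Big|\sum_{\alpha\ne0}(-1)^{\alpha\cdot\beta}w_{v,\alpha}\Big|.
\]
We claim that the signs $\sigma_{v,\alpha}$ can be chosen so that
\begin{equation}\label{eqn:signs}
\sum_vF_v(\xi)^2\le100\,\ell k\norm{\xi}^2\qquad\text{for all }\xi\in\{0,\pm1\}^M .
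\end{equation}
Let $\xi$ have $u$ nonzero entries, of which $u_v$ are indexed by $U_v$. Then $\sum_vu_v=ku$ and $F_v(\xi)\le u_v\le k$.

Suppose first that $u\le\gamma N/k$. The set $B=\{v:u_v\ge2\}$ has at most $\gamma N$ elements, and its rows use at most $u+\sum_{v\in B}(k-u_v)$ variables. By \eqref{eqn:expand}, $\sum_{v\in B}(u_v-5/4)\le u$, so $\sum_{v\in B}u_v\le8u/3$. Hence $\sum_vu_v^2\le ku+8ku/3$, and \eqref{eqn:signs} holds for every choice of signs.

Suppose next that $u>\gamma N/k$. A sum $s$ of $n\ge1$ independent signs satisfies $E\exp(s^2/(4n))\le\sqrt2$. Thus $E\exp(F_v(\xi)^2/(4u_v))\le q^2$ when $u_v\ge1$. Jensen's inequality with exponent $u_v/k\le1$ and independence across rows give
\[
E\exp\Big(\frac1{4k}\sum_vF_v(\xi)^2\Big)\le\prod_vq^{2u_v/k}=q^{2u}.
\]
So $\sum_vF_v(\xi)^2>136\,ku\ln q$ with probability at most $q^{-32u}$. The number of such vectors $\xi$ is at most $(2eM/u)^u\le(2ek^2/\gamma)^u\le q^{31u}$. Since $\sum_{u\ge1}q^{-u}<1$ and $136\ln2<100$, we can fix signs satisfying \eqref{eqn:signs}.

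\emph{Step 3: flatness on all vectors.} Expand the absolute values of the entries of $\xi\in\R^M$ in binary. This gives $\xi=\sum_{j\in\mathbb Z}2^j\xi^{(j)}$ with $\xi^{(j)}\in\{0,\pm1\}^M$ and $\sum_j4^j\|\xi^{(j)}\|^2\le\norm{\xi}^2$.

Let $a_v$ be the largest absolute value of $\xi$ on $U_v$. Terms with $2^j>a_v$ vanish on $U_v$. Terms with $2^j\le a_v/q$ contribute at most $2a_v$ to $F_v(\xi)$ in total. At most $\ell$ terms remain, so
\[
F_v(\xi)^2\le2\ell\sum_j4^jF_v(\xi^{(j)})^2+8a_v^2 .
\]
By \eqref{eqn:signs} and $\sum_va_v^2\le k\norm{\xi}^2$, we get $\sum_vF_v(\xi)^2\le202\,\ell^2k\norm{\xi}^2$. Together with \eqref{eqn:parseval}, this yields the required flatness:
\[
\norm{Z}_{2,\infty}^2\le\frac2{q^2}\Big(M\xi_0^2+\sum_vF_v(\xi)^2\Big)\le\frac{404\,\ell^2}{q}\norm{Z}^2 .
\]

\emph{Step 4: the pseudo-expectation.} This step follows \cite{Gri,Sch,Tul}. Set $\xi_0=1$ and reduce polynomials in $\xi$ by the relations $\xi_{\alpha,i}^2=1$. The signed monomials then form a group. Let $H_v$ be the subgroup of products $\prod_{\alpha\in I}w_{v,\alpha}$, where $I$ is a set of nonzero vectors with sum zero. Each element of $H_v\setminus\{1\}$ has degree at least three.

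A \emph{$b$-product} is a product of at most $b$ elements, taken from sets $H_v\setminus\{1\}$ with distinct $v$. Since each $H_v$ is a group, a $b$-product times a $b'$-product is a $(b+b')$-product.

A product with exactly $b\le\gamma N$ such factors has degree at least $b/2$. Indeed, before reduction it has at least $3b$ occurrences of variables. A variable shared by $n\ge2$ of its rows accounts for at most $2(n-1)$ occurrences. By \eqref{eqn:expand}, the numbers $n-1$ sum to at most $5b/4$. The remaining occurrences cannot cancel.

Let $\Gamma$ be the set of $4d$-products of degree at most $d$. By the degree bound, every element of $\Gamma$ is a $2d$-product, and $-1$ is not a $4d$-product. Hence $\Gamma$ never contains both $\mu$ and $-\mu$. For a signed monomial $\mu$ of degree at most $d$, set $\tE\mu=1$ if $\mu\in\Gamma$, set $\tE\mu=-1$ if $-\mu\in\Gamma$, and set $\tE\mu=0$ otherwise. Extend $\tE$ linearly. For signed monomials $\mu,\nu$ of degree at most $d$,
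\begin{equation}\label{eqn:move}
\tE\mu=\tE\nu\qquad\text{whenever $\mu\nu$ is a $2d$-product}.
\end{equation}
To see this, note that $\pm\mu\in\Gamma$ makes $\pm\nu=(\pm\mu)(\mu\nu)$ a $4d$-product, and conversely.

Now let $\mu,\nu,\lambda$ be monomials of degree at most $d/2$ with $\tE[\mu\lambda]\ne0$. By \eqref{eqn:move}, $\tE[\mu\nu]=\tE[\mu\lambda]\,\tE[\lambda\nu]$. Therefore $\tE[\mu\nu]\neq0$ is an equivalence relation, and the moment matrix is block diagonal with positive semidefinite blocks of rank one. So $\tE$ is a pseudo-expectation. Its image under the affine map \eqref{eqn:walsh} is supported on $K_1$.

It remains to prove support on the labelings. Write a polynomial $p(Z)$ of degree at most $d$ in the coordinates $w_{v,\alpha}=\sum_\beta(-1)^{\alpha\cdot\beta}Z_v(\beta)$. Replace each monomial $\prod_iw_{v_i,\alpha_i}$ by its normal form
\[
\prod_{v:\,\alpha(v)\ne0}w_{v,\alpha(v)},\qquad\alpha(v)=\sum_{i:\,v_i=v}\alpha_i .
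\]
This preserves the values on labelings and does not raise the degree. It also preserves $\tE p$ by \eqref{eqn:move}, because a monomial times its normal form becomes a $d$-product under \eqref{eqn:walsh}. On labelings, distinct normal forms are distinct characters of $(\mathbb F_2^\ell)^M$, and hence are linearly independent. If $p$ vanishes on all labelings, its normal form is thus zero, and $\tE p=0$.
\end{proof}

The second construction starts from the following form of the PCP theorem \cite{Fei}. For some $\varepsilon_0\in(0,1)$, there is a polynomial-time reduction from 3SAT to formulas in which each clause has three distinct variables and each variable occurs in five clauses. It preserves satisfiability, and it maps unsatisfiable inputs to formulas in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

\begin{lemma}\label{lem:pcp}
There are an integer $q=q(\rho)$ and a polynomial-time algorithm that maps a 3SAT formula to a rational basis of a balanced subspace $K\subseteq\R^{M\times q}$. If the formula is satisfiable, then $K$ contains a labeling. Otherwise $K$ is $\rho$-flat.
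\end{lemma}
\begin{proof}
Apply the reduction above, and let $n$ be the number of clauses. Add to every clause the same dummy variable, which has only one possible value. Index the entries in row $v$ of $Z\in\R^{n\times7}$ by the seven satisfying assignments of clause $v$.

For a variable $x$ in clause $v$, let $Z_v[x=a]$ be the sum of the entries whose assignment gives $x$ the value $a$. Let $\bar Z[x=a]$ be its average over the $d_x$ clauses containing $x$. Define a symmetric operator $\Lambda$ by
\[
\langle Z,\Lambda Z\rangle=\frac14\sum_{x,a}\sum_{v\ni x}\big(Z_v[x=a]-\bar Z[x=a]\big)^2 .
\]
Expanding the squares gives $\Lambda=B-G^TG$, where
\[
(GZ)(x,a)=\frac1{2\sqrt{d_x}}\sum_{v\ni x}Z_v[x=a]
\]
and $B$ is block diagonal. The entry $B_v(\beta,\beta')$ is the fraction of the four variables of $v$ on which $\beta$ and $\beta'$ agree. Thus $0\preceq\Lambda\preceq B\preceq7I$. The space $K_0=\ker\Lambda$ is balanced because of the dummy variable. A satisfying assignment gives a labeling in $K_0$.

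Suppose that the input is unsatisfiable. Let $TZ$ be the vector of row sums of $Z$. We first show that
\begin{equation}\label{eqn:gap}
\norm{GZ}^2\le(1-\varepsilon_0/144)\norm{TZ}^2\qquad\text{for all entrywise nonnegative }Z .
\end{equation}
Such a $Z$ is a convex combination of nonnegative matrices with the same row sums and at most one nonzero entry per row. So assume that $Z$ has this form, with row sums $z_v$ and $\sum_vz_v^2=n$. Write $\langle Z,\Lambda Z\rangle=\eta n$. Since $\langle Z,BZ\rangle=n$, we must show that $\eta\ge\varepsilon_0/144$, and we may assume $\eta\le1/16$.

The dummy variable gives $\sum_v(z_v-\bar z)^2\le4\eta n$, so the mean $\bar z$ is at least $3/4$. Hence at most $64\eta n$ clauses have $z_v<1/2$, and we discard them. Each remaining clause selects one local assignment. A variable on which two of these disagree contributes at least $1/16$ to $\langle Z,\Lambda Z\rangle$. There are at most $16\eta n$ such variables, and they occur in at most $80\eta n$ clauses. After these clauses are also discarded, the rest can be satisfied simultaneously. Thus $144\eta\ge\varepsilon_0$, which proves \eqref{eqn:gap}.

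We amplify this gap by the argument for nonnegative operators in \cite{DS}. The operator $W=I-\Lambda/7$ is positive semidefinite and is the identity on $K_0$. The entries of $I-B/7$ have absolute value at most $6/7$ and vanish outside the diagonal blocks. Hence, entrywise,
\[
|W|\le\tfrac67T^TT+\tfrac17G^TG=Q^TQ,\qquad Q=\begin{bmatrix}\sqrt{6/7}\,T\\ \sqrt{1/7}\,G\end{bmatrix}.
\]
By \eqref{eqn:gap}, $\norm{QZ}\le\lambda\norm{TZ}$ for nonnegative $Z$, where $\lambda^2=1-\varepsilon_0/1008$. For any nonnegative matrix $P$ and nonnegative $Z$, we apply this to each fiber of $(I\otimes P)Z$ and obtain $\norm{(Q\otimes P)Z}\le\lambda\norm{(T\otimes P)Z}$. Replacing one factor at a time gives
\[
\norm{Q^{\otimes j}Z}\le\lambda^j\norm{T^{\otimes j}Z}=\lambda^j\norm{Z}_{2,1}\qquad\text{for nonnegative }Z\in\R^{n^j\times7^j}.
\]

Choose a constant $j$ with $\lambda^j\le\rho$, and output $K=K_0^{\otimes j}$, with $M=n^j$ and $q=7^j$. This space is balanced, and it contains a labeling in the satisfiable case. In the unsatisfiable case, the orthogonal projection onto $K$ satisfies $P_K\preceq W^{\otimes j}$. So for every $Z$,
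\[
\norm{P_KZ}^2\le\langle Z,W^{\otimes j}Z\rangle\le\norm{Q^{\otimes j}|Z|}^2\le\rho^2\norm{Z}_{2,1}^2 .
\]
By the duality of $\norm{\cdot}_{2,1}$ and $\norm{\cdot}_{2,\infty}$, the space $K$ is $\rho$-flat.
\end{proof}

\section{Lower Bound Analysis}\label{sec:ana}
In this section, we prove the main results, keeping $\delta$, $t$, $\rho$ and $m$ as in Section~\ref{sec:con}. For the first two theorems, let $q=2^\ell\ge4$ be the least power of two with $21\ell/\sqrt q\le\rho$, and set
\[
h=\lceil q/\rho^2\rceil,\qquad c=\frac{(16q)^{-10}}{4(h+1)} .
\]
Then $q\le C(t/\delta)\log^2(2t/\delta)$ and $c\ge(\delta/(2t))^C$. Neither constant depends on $r,n_1,n_2$ or $n_3$.

\begin{lemma}\label{lem:size}
Let $n$ be real and $2\le d\le cn$. For some $M$ with $2(h+1)M<n$, there are a balanced $\rho$-flat $K\subseteq\R^{M\times q}$ and a degree-$d$ pseudo-expectation $\tE_0$ supported on $K_1$ and on the labelings. Moreover, there is a random labeling $Z'$ such that $\tE_0p=Ep(Z')$ for every polynomial $p$ of degree at most $d$ that depends on a single row.
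\end{lemma}
\begin{proof}
Let $M$ be the largest multiple of $q-1$ with $2(h+1)M<n$. Since $n\ge2/c$, we have $M\ge n/(4(h+1))$, and Lemma~\ref{lem:random} applies.

The polynomials $Z_v(\beta)^2-Z_v(\beta)$ and $\sum_\beta Z_v(\beta)-1$ vanish on labelings. Hence each row of $\tE_0Z$ is a probability vector. Draw the rows of $Z'$ independently from these distributions. On labelings, a polynomial $p$ in row $v$ agrees with the linear function $\sum_\beta p(\ve_\beta)Z_v(\beta)$, where $\ve_\beta$ is a standard basis vector. This proves the last claim.
\end{proof}

\begin{theorem}\label{thm:sos}
Let $n_1,n_2\ge qr$ and $2\le d\le cn_3$, and let $J$ be an admissible objective of degree $d$. There are a map $\bm\theta$ with $m$ measurements and $\delta_{tr}\le\delta$, a tensor $\cX^*$ of tubal rank $r$, and a feasible point $\tE$ of \eqref{eqn:sos} such that
\[
J(\tE)\le J(\cX^*)\qquad\text{and}\qquad\|\tE\cX-\cX^*\|\ge c\norm{\cX^*}.
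\]
In particular, the relaxation is not exact. Furthermore, $\tE$ is supported on the tensors in $\T_r$ that have the same multiset of Fourier singular values as $\cX^*$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:size} with $n=n_3$, and run Algorithm~\ref{alg:stair} on $K$. For each $g\in\G$, fix a map $\bm\theta_g$ with $\delta_{tr}\le\delta$ by Lemma~\ref{lem:stair}(c). Let $\tE_g$ be the image of $\tE_0$ under $\Phi_g$.

By Lemma~\ref{lem:stair}(a), $\tE_g$ is supported on $\{\cX:\bm\theta_g(\cX)=\bm\theta_g(\cX_g^*)\}$. By Lemma~\ref{lem:stair}(b), it is also supported on $\{\cX_{g'}^*:g'\in\G\}$. These tensors lie in $\T_r$ and share one multiset of Fourier singular values. This proves feasibility and the last assertion, for every $g$.

Each row of $\tE_0Z$ has squared norm at least $1/q$. Considering only the first group of rows, and using $\|\cX_g^*\|^2\le h^3M$, we obtain
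\[
\|\tE_g\cX-\cX_g^*\|^2\ge\frac{h^2M}{q}\ge\frac{\|\cX_g^*\|^2}{qh}\ge c^2\|\cX_g^*\|^2 .
\]

It remains to choose $g$. By Lemma~\ref{lem:stair}(b), every function $f$ on tensors satisfies
\begin{equation}\label{eqn:avg}
\avg_{g\in\G}f(\Phi_g(Z))=\avg_{g\in\G}f(\cX_g^*)\qquad\text{for every labeling }Z .
\end{equation}
For $f=p_0$, the difference of the two sides is a polynomial in $Z$ of degree at most $d$ that vanishes on labelings. Applying $\tE_0$ gives
\[
\avg_g\tE_gp_0=\avg_gp_0(\cX_g^*).
\]
Now write $\mathbf p=(p_1,\ldots,p_a)$. Each $p_i\circ\Phi_g$ with $i\ge1$ depends on at most one row of $Z$, so $\tE_g\mathbf p=E\,\mathbf p(\Phi_g(Z'))$. By Jensen's inequality and \eqref{eqn:avg},
\[
\avg_gR(\tE_g\mathbf p)\le E\avg_gR\big(\mathbf p(\Phi_g(Z'))\big)=\avg_gR\big(\mathbf p(\cX_g^*)\big).
\]
Adding the last two relations shows that $J(\tE_g)\le J(\cX_g^*)$ for some $g$.
\end{proof}

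For the tensor nuclear norm, the unknown tensor can be prescribed in advance, and all minimizers are far from it.

\begin{theorem}\label{thm:tnn}
Let $n_1,n_2\ge qr$ and $\varepsilon\in(0,1)$. Let $\cX^*\in\T_r$ be any nonzero tensor, put $\kappa=\sqrt r\norm{\cX^*}_{\rm op}/\norm{\cX^*}$, and suppose that $2\le d\le c\,\varepsilon^2n_3/\kappa^2$. There is a map $\bm\theta$ with $m$ measurements and $\delta_{tr}\le\delta$ for which \eqref{eqn:sos}, with $J(\tE)=\|\tE\cX\|_*$, has a feasible point satisfying
\begin{equation}\label{eqn:small}
J(\tE)\le\varepsilon\norm{\cX^*}^2/\norm{\cX^*}_{\rm op}.
\end{equation}
Every point satisfying \eqref{eqn:small}, and hence every minimizer, has
\[
\|\tE\cX-\cX^*\|\ge(1-\varepsilon)\norm{\cX^*}.
\]
The same bound holds with $\cH_r(\tE\cX)$ in place of $\tE\cX$.
\end{theorem}
\begin{proof}
Since $\kappa\ge1$, the number $n=\varepsilon^2n_3/\kappa^2$ is at most $n_3$. Apply Lemma~\ref{lem:size} with this $n$, and use the embedding $\cD$ with $L=M$. Put
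\[
\lambda=\sqrt{h/M}\,\norm{\cX^*},\qquad V=\{\lambda\cD(Z)-\tau(Z)\cX^*:Z\in K\}.
\]
Let $\cZ\in V$ correspond to $Z\in K$. By \eqref{eqn:tau}, $\norm{\tau(Z)\cX^*}\le\rho\lambda\norm{Z}$, so $\norm{\cZ}\ge\lambda\norm{Z}/2$. For $\cX\in\T_{tr}$, flatness and \eqref{eqn:embed} give
\[
|\langle\cX,\cZ\rangle|\le(\sqrt t+1)\rho\lambda\norm{Z}\norm{\cX}\le4\sqrt t\,\rho\norm{\cX}\norm{\cZ}=\sqrt{\delta/2}\,\norm{\cX}\norm{\cZ}.
\]
Lemma~\ref{lem:map} provides a map $\bm\theta$ that vanishes on $V$ and has $\delta_{tr}\le\delta$.

The map $Z\mapsto\lambda\cD(Z)$ sends labelings into $\T_r$ and sends $K_1$ into $\cX^*+V$. Hence the image $\tE$ of $\tE_0$ is feasible. Since the rows of $\tE_0Z$ are probability vectors,
\[
\|\tE\cX\|_*=\lambda M\sqrt{2r/n_3}=\norm{\cX^*}\sqrt{2rhM/n_3}\le\varepsilon\sqrt r\norm{\cX^*}/\kappa ,
\]
which is \eqref{eqn:small}.

Finally, any tensor $\cX$ whose nuclear norm is at most the right side of \eqref{eqn:small} satisfies
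\[
\norm{\cX^*-\cX}\norm{\cX^*}\ge\langle\cX^*-\cX,\cX^*\rangle\ge\norm{\cX^*}^2-\norm{\cX}_*\norm{\cX^*}_{\rm op}\ge(1-\varepsilon)\norm{\cX^*}^2 .
\]
The last claim follows because $\cH_r$ does not increase the nuclear norm.
\end{proof}

\begin{corollary}
Take $t=3$ and $\delta<1/2$. On the instances of Theorems~\ref{thm:sos} and \ref{thm:tnn}, ISTHT has relative error at most $(2\delta)^j$ after $j$ iterations. For $n_1,n_2\ge qr$ and fixed $\delta$, any SoS relaxation with a fixed admissible objective that is exact for all maps with $\delta_{3r}\le\delta$ and all $\cX^*\in\T_r$ has degree greater than $cn_3$. Its moment matrix has $2^{\Omega(n_3)}$ rows.
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:iht}, Theorem~\ref{thm:sos} and the remark after Definition~\ref{def:sos}.
\end{proof}

The last theorem allows arbitrary penalties and arbitrary efficient tests, at the cost of a complexity assumption.

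\begin{theorem}\label{thm:np}
There is an integer $q'=q'(\delta,t)$ with the following property. Fix $r$ and $n_1,n_2\ge q'r$, and let $\varphi$ be any penalty. Suppose that a verifier for $\varphi$ accepts, for every $n_3$, all pairs $(\bm\theta,\cX^*)$ with $m$ measurements, $\delta_{tr}\le\delta$ and $\rank_t(\cX^*)=r$.
\begin{enumerate}
\item[(a)] If the verifier runs in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item[(b)] If it runs in nondeterministic polynomial time, then $\mathrm{coNP}\subseteq\mathrm{AM}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof, $q=q'$ is the integer of Lemma~\ref{lem:pcp} and $h=\lceil q/\rho^2\rceil$. Given a 3SAT formula, compute $K$ by that lemma and set $n_3=2(h+1)M+1$. Draw $g$ uniformly from $\G$, run Algorithm~\ref{alg:stair}, and give $(\bm\theta_g,\sqrt r\,\cX_g^*)$ to the verifier.

In Fourier coordinates, $\sqrt r\,\cD$ is an integer matrix. Thus $V$ has a rational basis, and $\cP_V$ is rational. Since $m$ is a perfect square, the whole input is rational and computable in polynomial time.

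If the formula is unsatisfiable, then $K$ is $\rho$-flat. By Lemma~\ref{lem:stair}(c), the verifier accepts with probability at least $1-2e^{-n_3}$.

If the formula is satisfiable, fix a labeling $Z\in K$, which lies in $K_1$. By Lemma~\ref{lem:stair}(a,b), the tensor $\cX^*_{gg_Z}=\Phi_g(Z)$ has the same image under $\bm\theta_g$ as $\cX_g^*$. The two tensors differ because $S(Z)\ne S^*$. Writing $\psi(g)=\varphi(\sqrt r\,\cX_g^*)$, we see that the verifier must reject whenever $\psi(gg_Z)\le\psi(g)$.

Right multiplication by $g_Z$ partitions $\G$ into cycles of length at most $q(h+1)$. The function $\psi$ cannot increase strictly at every step of a cycle. Hence the verifier rejects with probability at least $1/(q(h+1))$.

Repeat the experiment $2q(h+1)$ times independently, and declare the formula unsatisfiable if all runs accept. On a satisfiable formula, the error probability is at most $e^{-2}$. On an unsatisfiable formula, it is at most
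\[
4q(h+1)e^{-n_3}\le4(h+1)^2e^{-2(h+1)}<1/4,
\]
since $h\ge32q$. This proves (a). For a nondeterministic verifier, a prover supplies the witnesses after seeing the random choices. This is an Arthur--Merlin protocol for unsatisfiability, which proves (b).
\end{proof}

\noindent\textbf{Remark.} The inclusion in (b) would collapse the polynomial hierarchy \cite{BHZ}. Barring that collapse, no penalty has efficiently checkable dual certificates of polynomial size for all tRIP instances, even though ISTHT converges linearly to the true tensor when $t\ge3$ and $\delta<1/2$.

\section{Conclusion}\label{sec:end}
For sparse vectors and low-rank matrices, restricted isometry guarantees both fast recovery and an exact convex relaxation. For the tubal rank, we have shown that only the first guarantee survives as $n_3$ grows. With any admissible objective fixed in advance, the SoS hierarchy needs degree $\Omega(n_3)$ on some tRIP instances that ISTHT solves at a linear rate. Under standard complexity assumptions, no other fixed penalty can be certified efficiently on all tRIP instances.

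Our constant $c$ is very small, and the best trade-off between the degree, $\delta$ and $n_3$ remains open. We have also not proved an unconditional lower bound for arbitrary semidefinite lifts. Another question is whether SoS improves on the tensor nuclear norm for Gaussian measurements.

\begin{thebibliography}{99}
\bibitem{KM} M. E. Kilmer and C. D. Martin, Factorization strategies for third-order tensors, \emph{Linear Algebra Appl.}, 2011.
\bibitem{CZ} T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, \emph{IEEE Trans. Inform. Theory}, 2014.
\bibitem{BD} T. Blumensath and M. E. Davies, Iterative hard thresholding for compressed sensing, \emph{Appl. Comput. Harmon. Anal.}, 2009.
\bibitem{JMD} P. Jain, R. Meka and I. S. Dhillon, Guaranteed rank minimization via singular value projection, \emph{NIPS}, 2010.
\bibitem{LFLY} C. Lu, J. Feng, Z. Lin and S. Yan, Exact low tubal rank tensor recovery from Gaussian measurements, \emph{IJCAI}, 2018.
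\bibitem{ZWHWW} F. Zhang, W. Wang, J. Huang, Y. Wang and J. Wang, RIP-based performance guarantee for low-tubal-rank tensor recovery, arXiv:1906.01774.
\bibitem{GLMNQ} R. Grotheer, S. Li, A. Ma, D. Needell and J. Qin, Iterative singular tube hard thresholding algorithms for tensor recovery, arXiv:2304.04860.
\bibitem{BH} A. Bastounis and A. C. Hansen, On the absence of uniform recovery in many real-world applications of compressed sensing and the restricted isometry property and nullspace property in levels, \emph{SIAM J. Imaging Sci.}, 2017.
\bibitem{TG} Y. Traonmilin and R. Gribonval, Stable recovery of low-dimensional cones in Hilbert spaces: One RIP to rule them all, \emph{Appl. Comput. Harmon. Anal.}, 2018.
\bibitem{ABK} B. Adcock, S. Brugiapaglia and M. King-Roskamp, The benefits of acting locally: Reconstruction algorithms for sparse in levels signals with stable and robust recovery guarantees, \emph{IEEE Trans. Signal Process.}, 2021.
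\bibitem{TGV} Y. Traonmilin, R. Gribonval and S. Vaiter, A theory of optimal convex regularization for low-dimensional recovery, arXiv:2112.03540.
\bibitem{Las} J. B. Lasserre, Global optimization with polynomials and the problem of moments, \emph{SIAM J. Optim.}, 2001.
\bibitem{Par} P. A. Parrilo, Semidefinite programming relaxations for semialgebraic problems, \emph{Math. Program.}, 2003.
\bibitem{BM} B. Barak and A. Moitra, Noisy tensor completion via the sum-of-squares hierarchy, \emph{COLT}, 2016.
\bibitem{LRS} J. R. Lee, P. Raghavendra and D. Steurer, Lower bounds on the size of semidefinite programming relaxations, \emph{STOC}, 2015.
\bibitem{Gri} D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, \emph{Theoret. Comput. Sci.}, 2001.
\bibitem{Sch} G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, \emph{FOCS}, 2008.
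\bibitem{Tul} M. Tulsiani, CSP gaps and reductions in the Lasserre hierarchy, \emph{STOC}, 2009.
\bibitem{BL} Y. Bilu and N. Linial, Lifts, discrepancy and nearly optimal spectral gap, \emph{Combinatorica}, 2006.
\bibitem{DS} I. Dinur and D. Steurer, Analytical approach to parallel repetition, \emph{STOC}, 2014.
\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket and Y. Wu, Bypassing UGC from some optimal geometric inapproximability results, \emph{SODA}, 2012.
\bibitem{BHKKMP} B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin, A nearly tight sum-of-squares lower bound for the planted clique problem, \emph{FOCS}, 2016.
\bibitem{GL} B. Ghazi and E. Lee, LP/SDP hierarchy lower bounds for decoding random LDPC codes, \emph{SODA}, 2015.
\bibitem{BDMS} A. S. Bandeira, E. Dobriban, D. G. Mixon and W. F. Sawin, Certifying the restricted isometry property is hard, arXiv:1204.1580.
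\bibitem{NW} A. Natarajan and Y. Wu, Computational complexity of certifying restricted isometry property, arXiv:1406.5791.
\bibitem{Weed} J. Weed, Approximately certifying the restricted isometry property is hard, arXiv:1704.00468.
\bibitem{LMPV} C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, A simple tool for bounding the deviation of random matrices on geometric sets, in \emph{Geometric Aspects of Functional Analysis}, Springer, 2017.
\bibitem{Fei} U. Feige, A threshold of $\ln n$ for approximating set cover, \emph{J. ACM}, 1998.
\bibitem{BHZ} R. B. Boppana, J. H\aa stad and S. Zachos, Does co-NP have short interactive proofs?, \emph{Inform. Process. Lett.}, 1987.
\end{thebibliography}

\end{document}
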